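\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Differentially- and non-differentially-private random decision trees:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bojarski, Choromanska, Choromanski and LeCun bounded the error of a forest of
logarithmically many completely random decision trees, with and without
differential privacy. We give one short proof that covers both settings and both
the empirical and the generalization error. It rests on a one-line identity, which
shows that the total damage done by wrong counters in a leaf is bounded
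independently of the size of the leaf. Their main private theorem is false as
printed, and we exhibit three obstructions to it. We prove it, with its original
constants and probabilities, for all points that avoid these obstructions, and we
prove error bounds that need no extra hypothesis. Their non-private bounds in terms
of the average tree accuracy follow with the original constants. Their explicit
private bound for threshold averaging follows in a stronger form.
\end{abstract}

\section{Introduction}

A random decision tree is drawn before the data are seen. Training only fills in
two counters per leaf, so a forest of such trees can be made private by adding noise
to the counters. More trees give a more reliable vote but require more noise.
Bojarski, Choromanska, Choromanski and LeCun~\cite{B} studied this trade-off. We write
B5.$x$ for their Theorem~5.$x$. We regard B5.6 as their main theorem. It asserts that
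a private forest of $O(\log n)$ trees is at least as accurate as the fraction of the
$n$ data points on which a random tree has an advantage.

The proof in~\cite{B} builds a weighted bipartite graph and truncates it by deleting
small leaves. It estimates the effect of noise on a ratio of counts, conditions on
the noise being small, and applies a second martingale bound to the correction terms.
A further truncation and a further ratio estimate handle the test set.

We replace these steps by one observation. Suppose a leaf has true counts $a,b$ and
nonnegative counters $a',b'$, and put $v=a'/(a'+b')$. Then
\begin{equation}\label{eq:id}
(a+b)\Bigl(\frac{a}{a+b}-v\Bigr)=(1-v)(a-a')-v(b-b').
\end{equation}
If each counter is off by at most $\Delta$, the votes received by all the points of
the leaf therefore move by at most $\Delta$ \emph{in total}. Small leaves need no
separate treatment. It also does not matter whether the counters are off because of
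noise or because they were computed on another sample.

No proof can give B5.6 word for word, because that statement is false. So is the
generalization half of its non-private analogue B5.3. Here is what we prove.
\begin{itemize}
\item B5.6 holds, with its constants and probabilities, for the points that seldom
meet a small leaf, a nearly tied leaf, or a leaf that the algorithm may reset at
random. None of these exceptions can be removed. Unconditional bounds in terms of
the average tree accuracy hold as well (Corollary~\ref{cor:dp}).
\item The private bound B5.7 holds for the unmodified algorithm, and we improve it
(Corollary~\ref{cor:explicit}).
\item B5.4, B5.5 and the empirical half of B5.3 hold with their constants
(Corollary~\ref{cor:ndp}), under the convention stated at the end of
Section~\ref{sec:model}.
\end{itemize}

Section~2 credits earlier work, and Sections~3 and~4 fix the model and the algorithms.
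The results are in Section~5 and the counterexamples in Section~6. Section~7 concludes.
The proofs form Section~8.

\section{Prior work}

Completely random trees were studied by Fan et al.~\cite{Fan}, and their private
version by Jagannathan et al.~\cite{Jag}. Later work is surveyed in~\cite{FI}.
Utility bounds for private trees with data-dependent splits appear in~\cite{CW,WDB},
and privately pruned random trees in~\cite{Leb}. We know of no later proof or
correction of the accuracy theorems of~\cite{B}.

Our outer argument is that of~\cite{B}: concentration over the trees, a union bound
over the points, and the inequalities of Markov and Jensen. Sampling a few voters to
preserve a margin goes back at least to Schapire et al.~\cite{SFBL}. Bounding the
error of a vote by a first or second moment is also standard~\cite{Ger,Mas}.

Identity~\eqref{eq:id} is elementary, and we claim no novelty for it. Charging a cell
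for the error in its unnormalized counts is the classical way to analyze plug-in and
histogram rules~\cite{DGL}. Private rules of this kind are studied in~\cite{Bou,Csa}.
Our contribution is to use this idea in place of the truncation analysis
of~\cite{B}, to account for the random resets, and to give the counterexamples.

\section{Preliminaries}

\subsection{Differential privacy}

An algorithm is \emph{$\eta$-differentially private}~\cite{DMNS} if adding or removing
one training point multiplies the probability of any output event by at most $e^\eta$.
A Laplace variable of scale $s$ has density $e^{-|x|/s}/(2s)$. It is symmetric, and
its absolute value exceeds $x\ge0$ with probability $e^{-x/s}$.

\subsection{The model}\label{sec:model}

The forest is trained on $S$ and evaluated on $D$. Each consists of $n\ge2$ points
labelled $+$ or $-$, with repetitions allowed. Let $\err$ be the misclassified fraction
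of $D$. For the \emph{empirical error}, $D=S$ is fixed. For the \emph{generalization
error}, $S$ and $D$ are independent i.i.d.\ samples from one distribution.

A random tree $T$ has $2^h$ leaves and is drawn independently of the data.
In~\cite{B} its attributes and thresholds are uniform, but any law will do.
Given $T$ and $d\in D$, let $a\ge1$ be the number of points of $D$ in the leaf of $d$
that have the label of $d$. Let $b$ be the number that have the other label. Put
\[
N=a+b,\qquad w=a/N,\qquad q=\min(w,1-w),\qquad
\av{f}=\E_T\,\frac1n\sum_{d\in D}f(T,d).
\]
The \emph{weight} of $d$ is $\E_T w$. Its \emph{goodness} is the probability over $T$
that it carries the majority label of $D$ in its leaf, with ties going to $+$. The
\emph{average tree accuracy} is $1-\epsilon$, where $\epsilon=\av{q}\le\frac12$.
As in~\cite{B}, all these quantities are computed on $D$.

Write $x_+=\max(x,0)$. Let $G(x)=2x(1-x)$ for $0\le x\le\frac12$, and $G(x)=\frac12$
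for $x>\frac12$. The bounds in~\cite{B} contain $2x-2x^2$ with no restriction on $x$,
although this is negative for $x>1$. We read that expression as $G(x)$.

\section{Algorithms}

Draw $k$ independent trees. Each leaf has two \emph{counters}, which hold its numbers
of positive and negative training points. In the private setting, every counter
receives independent Laplace noise of scale $k/\eta$. The leaf publishes a value
$\theta$, equal to the $+$ counter divided by the sum of the two. If both counters
vanish, $\theta$ is uniform on $[0,1]$. Negative counters are treated in one of two ways.
\begin{itemize}
\item \emph{Resetting}, which is Algorithm~2 of~\cite{B}: if a counter is negative,
the leaf is \emph{reset}, meaning that $\theta$ is drawn uniformly from $[0,1]$.
\item \emph{Clipping}: negative counters are replaced by $0$ before $\theta$ is computed.
\end{itemize}
The \emph{soft vote} $v$ of a tree for $d$ is the value $\theta$ of the leaf of $d$ if
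$d$ is positive, and $1-\theta$ otherwise. The tree predicts $+$ when
$\theta\ge\frac12$. Its \emph{hard vote} for $d$ is $1$ if this prediction is correct
and $0$ otherwise.

\emph{Majority voting} uses hard votes and \emph{threshold averaging} uses soft votes.
Under either rule, $d$ is classified correctly whenever the mean of its $k$ votes
exceeds $\frac12$. \emph{Probabilistic averaging} is correct on $d$ with probability
equal to the mean soft vote, using independent coins for different points.

\section{Theoretical results}

Fix $\Delta\ge0$ and put $\rho=2^h\Delta/n$. Call a trained tree \emph{accurate} if,
in every leaf that meets $D$, both counters are within $\Delta$ of the corresponding
counts of $D$ before any clipping. Let $\beta$ be the probability that at least one
of the $k$ trees is not accurate. We begin with three technical facts.

\begin{lemma}\label{lem:leaf}
If a tree is accurate and the leaf of $d$ is not reset, then $|v-w|\le\Delta/N$.
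\end{lemma}

\begin{lemma}\label{lem:av}
Every tree has $\frac1n\sum_d\Delta/N\le\rho$ and $\frac1n\sum_d(1-w)\le\frac12$.
Moreover, $\av{1-w}=2\av{(1-w)^2}\le G(\epsilon)$.
\end{lemma}

\begin{lemma}\label{lem:beta}
If $\Delta=\Delta_1+\Delta_2$ with $\Delta_1,\Delta_2\ge0$, then
$\beta\le 2kne^{-\eta\Delta_1/k}+2^{h+2}ke^{-\Delta_2^2/n}$.
The first term is absent when there is no noise, and the second when $D=S$.
\end{lemma}

Lemma~\ref{lem:leaf} suggests the right correction of weight and goodness. Let
\[
u_0=(w-\Delta/N)_+\ \text{ for threshold averaging},\qquad
u_0=\mathbf 1\{a-b>2\Delta\}\ \text{ for majority voting}.
\]
The \emph{safe vote} is $u=u_0$, with one exception: under resetting, if $b<\Delta$
and $u_0>\frac12$, then $u=u_0/2+1/4$. Put $\kappa=\frac34$ under resetting, and
$\kappa=1$ under clipping or without noise.

\begin{theorem}[Main theorem]\label{thm:main}
Let $t>0$. For majority voting and for threshold averaging, the following hold with
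probability at least $1-ne^{-2kt^2}-\beta$.
\begin{enumerate}
\item[(i)] Every $d\in D$ with $\E_Tu\ge\frac12+t$ is classified correctly.
\item[(ii)] If $t<\kappa-\frac12$, then
\[
\err\le\frac{\kappa(\epsilon+2\rho)}{\kappa-\frac12-t}\ \text{ (majority)},\qquad
\err\le\frac{(2\kappa-1)G(\epsilon)+\rho}{\kappa-\frac12-t}\ \text{ (threshold)}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:prob}
Let $t,c>0$ and $\kappa=1$. Probabilistic averaging has $\err\le G(\epsilon)+\rho+t+c$
with probability at least $(1-e^{-8kt^2}-\beta)(1-e^{-2nc^2})$.
\end{theorem}

It remains to substitute the parameters of~\cite{B}. Let $K\ge1$ and
$0<\delta<\frac12$, where $\delta<1$ suffices for probabilistic averaging. Put
\[
\lambda=\frac{\delta}{24K2^h},\qquad
\phi=\frac{\delta}{2(4+\delta)2^hK},\qquad
\psi=2^{h+3}ke^{-2n\phi^2}.
\]
For majority voting, \emph{score} means goodness and $F(x)=x$. For threshold
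averaging, score means weight and $F=G$.

\subsection{Non-differentially-private setting}

\begin{corollary}[Empirical half of B5.3; B5.4; B5.5]\label{cor:ndp}
Let $C,c>0$ and $k_0=(1+C)\log n/(2\delta^2)$, and add no noise.
\begin{enumerate}
\item[(a)] The fraction $\mu$ of points with score at least $\frac12+\delta$ always
satisfies $1-\mu\le F(\epsilon)/(\frac12-\delta)$. If $k\ge k_0$, the empirical error is
at most $1-\mu$ with probability at least $1-n^{-C}$.
\item[(b)] If $k\ge4k_0$, the generalization error is at most
$F(\epsilon+\frac1K)/(\frac12-\delta)$ with probability at least $1-n^{-C}-\psi$.
\item[(c)] If $k\ge k_0$, probabilistic averaging has empirical error at most
$G(\epsilon)+\delta+c$ with probability at least $(1-n^{-C})(1-e^{-2nc^2})$. The same
bound holds for the generalization error, with $\psi$ subtracted from the probability.
\end{enumerate}
\end{corollary}

\subsection{Differentially-private setting}

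Both private algorithms are $\eta$-differentially private, by the usual
argument~\cite{DMNS}. One point changes $k$ counts by one each. This changes the joint
density of the noisy counters by a factor of at most $e^\eta$, and the rest is
post-processing.

Let $j=1$ for the empirical error and $j=2$ for the generalization error. Let $\mu$ now
be the fraction of points of $D$ with score at least $\frac12+\delta+\frac jK$, and put
\[
p_1=1-n\bigl(e^{-k\delta^2/2}+e^{-k/2}+ke^{-\lambda n\eta/k}\bigr),\qquad p_2=p_1-\psi.
\]
Theorem B5.6 makes two claims. One is that
$1-\mu\le F(\epsilon)/(\frac12-\delta-\frac jK)$. When the denominator is positive, this
is the first assertion of Corollary~\ref{cor:ndp}(a), applied to $D$. The other is
that, under resetting, $\err\le1-\mu$ with probability at least $p_j$. This is the claim
that needs correction.

Take $\Delta=2\lambda n$ if $j=1$, and $\Delta=2(\lambda+\phi)n$ if $j=2$. Call $T$
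\emph{unstable} for $d$ in any of these cases:
\begin{enumerate}
\item[(U1)] the rule is threshold averaging and $N<n/(2^hK)$;
\item[(U2)] the rule is majority voting and $|a-b|\le2\Delta$;
\item[(U3)] the algorithm uses resetting and $b<\Delta$.
\end{enumerate}

\begin{corollary}[Corrected B5.6]\label{cor:dp}
For either private algorithm, with majority voting or threshold averaging, the
following hold with probability at least $p_j$.
\begin{enumerate}
\item[(a)] Every point counted in $\mu$ for which $T$ is unstable with probability at
most $j/K$ is classified correctly. If all points counted in $\mu$ have this property,
then $\err\le1-\mu$.
\item[(b)] Threshold averaging with clipping has $\err\le1-\mu+\frac1K$.
\item[(c)] We have $\err\le(F(\epsilon)+\delta/K)/(\frac12-\delta)$, except that for
majority voting with resetting the right side is multiplied by $\frac32$. Under
clipping, the term $\delta/K$ can be dropped if $\epsilon\ge1/K$.
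\end{enumerate}
\end{corollary}

The exponent $\lambda n\eta/k$ in $p_1$ is the one stated in B5.6. The calculation
in~\cite{B} arrives at $\lambda\sqrt n\,\eta/k$.

\begin{corollary}[Strengthened B5.7]\label{cor:explicit}
For every $k$, threshold averaging with resetting has empirical error at most
\[
\min\bigl(1,\,3\epsilon+\tfrac1{10}\bigr)\le\tfrac18+\tfrac92\epsilon-5\epsilon^2
\]
with probability at least $1-n\bigl(e^{-k/200}+2ke^{-\eta n/(100\cdot2^hk)}\bigr)$.
\end{corollary}

Theorem B5.7 asserts the larger error bound for one optimized $k$. It has
$\sqrt n/9600$ in place of $n/100$ and an extra failure term. For fixed $h$ and $\eta$,
taking $k=\lceil400\log n\rceil$ makes our probability tend to $1$.

\section{Counterexamples}

We show that none of (U1)--(U3) can be omitted. Let $h=1$, so that a tree splits on
one uniformly chosen binary attribute. Fix $\eta>0$, $\delta=\frac1{20}$ and $K=40$.
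Let $k$ be the least odd integer above $1600\log n$, and let $n\to\infty$. Then
$p_1\to1$ and $\psi\to0$. Thus B5.6 claims empirical error at most $1-\mu$ with
probability $1-o(1)$, where $\mu$ counts the points with score at least $0.575$.

\paragraph{A small leaf.}
There is one attribute. One leaf holds a single positive point. The other holds $n-1$
points, three quarters of them positive. Then $\mu$ counts exactly the positive points,
and all negative points are misclassified with probability $1-o(1)$. If the lone point
were removed from the training set, symmetry would make the forest predict $-$ in its
leaf with probability $\frac12$. By privacy, it is therefore misclassified with
probability at least $e^{-\eta}/2$ when it is present. Hence $\err>1-\mu$ with
probability at least $e^{-\eta}/2-o(1)$, for both rules and both private algorithms.

A variant refutes the generalization half of B5.3. Draw a positive point in the first
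leaf with probability $1/n$. Otherwise draw a point in the second leaf, positive with
probability $\frac34$. With probability tending to $e^{-1}(1-e^{-1})$, the first leaf
meets $D$ but not $S$. The non-private forest then errs there with probability
$\frac12$. So again $\err>1-\mu$ with probability bounded away from $0$, whereas B5.3
claims that this probability is $o(1)$.

\paragraph{Near ties.}
There are three attributes, with values $+$ and $-$. For each label and each attribute,
take $m+1$ points with that label that disagree with it in that attribute only. For each
label, add $m$ points that disagree with it in all three attributes. In every leaf,
$2m+2$ points agree with the splitting attribute and $2m+1$ do not. So $6m+6$ of the
$8m+6$ points have goodness $\frac23$, and $1-\mu<\frac14$.

Removing one point of each of the first six kinds makes every leaf exactly tied. The
law of the private forest is then invariant under replacing every $\theta$ by
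$1-\theta$, which almost surely reverses all predictions of majority voting. So this
forest errs on at least half of the original points with probability at least
$\frac12$. By privacy, the forest trained on all the points has $\err\ge\frac12$ with
probability at least $e^{-6\eta}/2$.

\paragraph{Resets.}
One tenth of the points are positive. Three attributes equal the label and two are
constant, so $\epsilon=\frac1{25}$. Every point has goodness at least $0.6$ and weight
at least $0.64$. Hence $\mu=1$, and B5.6 claims zero error.

However, a pure leaf is reset with probability tending to $\frac12$, so its expected
vote tends to $\frac34$. The expected vote of a random tree for a positive point
therefore tends to $0.45$ for hard votes and to $0.49$ for soft votes. The positive
points are identical and the $k$ votes are independent. Thus $\err\ge\frac1{10}$ with
probability $1-o(1)$ under both rules.

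More generally, let a fraction $f<\frac23$ of the attributes equal the label, with the
rest constant. Majority voting then has $\err\ge\frac1{10}=\epsilon/(1-f)$ with
probability $1-o(1)$. So the leading constant $3$ that Theorem~\ref{thm:main}(ii) gives
for majority voting with resetting is optimal.

\section{Conclusions}

Logarithmically many random trees do suffice, with or without privacy. A single
identity controls both the noise and the passage from training data to test data.
The analysis also shows that resetting has a real cost. It raises the guarantee for
majority voting from about $2\epsilon$ to about $3\epsilon$, and clipping removes this
loss at no cost in privacy.

\begin{center}\Large\bf Supplementary Material\end{center}

\section{Empirical and generalization errors}

\subsection{Preliminaries}

We use Hoeffding's inequality~\cite{H}. Suppose $m$ independent variables each lie in
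an interval of length $\ell$. Then their average exceeds its expectation by $t$ or more
with probability at most $e^{-2mt^2/\ell^2}$, and the same holds for the lower tail.

\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
Let $a',b'\ge0$ be the counters for the label of $d$ and for the other label, after any
clipping. Clipping only moves them closer to $a,b$. We have $(1-v)a'=vb'$, also when
$a'=b'=0$. Hence
\[
N(w-v)=(1-v)a-vb=(1-v)(a-a')-v(b-b'),
\]
and the right side has absolute value at most $(1-v)\Delta+v\Delta=\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:av}]
Each leaf that meets $D$ contributes $\Delta$ to $\sum_d\Delta/N$. Within such a leaf,
$1-w$ has mean $2q(1-q)\le\frac12$, and $(1-w)^2$ has mean
$q(1-q)^2+(1-q)q^2=q(1-q)$. By concavity, $\av{2q(1-q)}\le G(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
At most $2kn$ counters lie in leaves that meet $D$. The noise in each exceeds $\Delta_1$
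in absolute value with probability $e^{-\eta\Delta_1/k}$. For independent samples $S$
and $D$, fix the trees and one of the $2^{h+1}k$ pairs of a leaf and a label. Its count
in $S$ minus its count in $D$ has mean zero. This difference is a sum of $2n$
independent variables, each in an interval of length $1$. So it exceeds $\Delta_2$ in
absolute value with probability at most $2e^{-\Delta_2^2/n}$. Take a union bound.
\end{proof}

\subsection{Majority voting and threshold averaging setting}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $S$ and $D$. Let $X(d)$ be the vote of a trained tree for $d$ if that tree is
accurate, and $1$ otherwise. Put $p=\E[X(d)\mid T]$.

\emph{Step 1: $p\ge u$.}
Let $R$ be the event that the tree is accurate and the leaf of $d$ is reset, and let $r$
be its probability given $T$. Outside $R$, Lemma~\ref{lem:leaf} gives $X(d)\ge u_0$.
For hard votes this uses that $a-b>2\Delta$ means $w-\Delta/N>\frac12$. On $R$ the vote
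has mean $\frac12$. Thus
\[
p\ge(1-r)u_0+r/2 ,
\]
which proves the claim if $r=0$ or $u_0\le\frac12$. If $u_0>\frac12$, then $a>\Delta$,
so $R$ requires the counter of the other label to be negative. This is impossible when
$b\ge\Delta$. When $b<\Delta$ it requires negative noise, so $r\le\frac12$ and
$p\ge u_0/2+1/4$.

\emph{Step 2: concentration.}
The $k$ trees give independent copies of $X(d)\in[0,1]$, with mean $\E_Tp$. Apply
Hoeffding's inequality and a union bound over $D$. Except with probability
$ne^{-2kt^2}$, the average of these copies exceeds $\frac12$ for every $d$ with
$\E_Tp\ge\frac12+t$. This bound holds for all $S,D$, so it also holds when they are
random. Except with a further probability $\beta$, the copies are the actual votes, and
all such $d$ are classified correctly. With Step~1, this proves (i).

\emph{Step 3: counting the other points.}
A point with $\E_Tp<\frac12+t$ has $\E_T(\kappa-p)_+>\kappa-\frac12-t$. By Markov's
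inequality, the fraction of such points is at most
\begin{equation}\label{eq:markov}
\av{(\kappa-p)_+}\big/\bigl(\kappa-\tfrac12-t\bigr).
\end{equation}

For soft votes, $u\ge\min(w,\kappa)-\Delta/N$. This is clear when $u=u_0$. In the
exceptional case $b<\Delta$ gives $u_0>1-2\Delta/N$, so $u>\frac34-\Delta/N$. Therefore
\begin{equation}\label{eq:soft}
\av{(\kappa-p)_+}\le\av{(\kappa-w)_+}+\rho\le(2\kappa-1)G(\epsilon)+\rho
\end{equation}
by Lemma~\ref{lem:av}. For $\kappa=\frac34$ we used $(\frac34-w)_+\le(1-w)^2$, which
follows from $(w-\frac12)^2\ge0$.

For hard votes, take a leaf with label counts $x\ge y$ in $D$. We claim that
$(\kappa-p)_+$ sums to at most $\kappa(y+2\Delta)$ over its points. If $x-y>2\Delta$,
the $x$ majority points have $p\ge u\ge\kappa$, and the others contribute at most
$\kappa$ each. Otherwise use $(\kappa-p)_+\le\kappa(1-p)$. The sum of $1-p$ is the
expected number of points in the leaf with $X(d)=0$. These points all have the same
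label, so there are at most $x\le y+2\Delta$ of them. Summing the claim over the leaves
gives $\av{(\kappa-p)_+}\le\kappa(\epsilon+2\rho)$, which completes (ii).
\end{proof}

\subsection{Probabilistic averaging setting}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Let $Y_i$ be the value of $\frac1n\sum_d(1-w)$ for the $i$th tree. Given $D$, the $Y_i$
are independent. By Lemma~\ref{lem:av} they lie in $[0,\frac12]$ and have mean at most
$G(\epsilon)$. So, except with probability $e^{-8kt^2}+\beta$, their average is at most
$G(\epsilon)+t$ and all trees are accurate. In that case Lemmas~\ref{lem:leaf}
and~\ref{lem:av} bound the expectation of $\err$ over the final coins by
$G(\epsilon)+t+\rho$. Apply Hoeffding's inequality to these $n$ coins.
\end{proof}

\subsection{Choice of parameters}

For Corollaries~\ref{cor:ndp} and~\ref{cor:dp}, take $\Delta_1=2\lambda n$ if there is
noise and $\Delta_2=2\phi n$ for the generalization error. Each is $0$ otherwise. Then
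\[
\rho\le\frac{\delta}{12K}+\frac{\delta}{4K}=\frac{\delta}{3K}.
\]
The second term in Lemma~\ref{lem:beta} is at most $\psi$. The first is $2knz^2$, where
$z=e^{-\lambda n\eta/k}$. This is at most $knz$ unless $z>\frac12$, in which case
$p_1<0$ and there is nothing to prove. For $\kappa=1$ and $t=\delta/2$,
Theorem~\ref{thm:main}(ii) gives
\begin{equation}\label{eq:absorb}
\err\le\frac{F(\epsilon)+\delta/K}{\frac12-\frac\delta2}\le\frac{g}{\frac12-\delta}
\qquad\text{for every } g\ge\max\bigl(F(\epsilon),\tfrac1K\bigr),
\end{equation}
since $(1+\delta)(\frac12-\delta)\le\frac12-\frac\delta2$.

\begin{proof}[Proof of Corollary~\ref{cor:ndp}]
In (a) we have $\Delta=\beta=0$, and $\E_Tp$ is exactly the score. So (a) is Steps~2
and~3 with $t=\delta$. For (b), the bound exceeds $1$ if $\epsilon+\frac1K>\frac12$.
Otherwise use \eqref{eq:absorb} with $g=F(\epsilon+\frac1K)$, noting that $F$ is
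nondecreasing and $F(x)\ge x$ on $[0,\frac12]$. Part (c) is Theorem~\ref{thm:prob} with
$t=\delta/2$, since $\rho\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
Apply Theorem~\ref{thm:main} with $t=\delta/2$. Its probability is at least $p_j$.

(a) Suppose $T$ is not unstable for $d$. For hard votes, $u$ is the indicator that $d$
has the majority label. For soft votes, $u\ge w-K\rho\ge w-\delta/3$. Unstable trees
contribute at most $j/K$ to the score. Hence $\E_Tu\ge\frac12+\frac23\delta$, and (i)
applies.

(b) Here $u\ge w-\Delta/N$. By (i), a misclassified point counted in $\mu$ has
$\E_T[\Delta/N]>\delta/2$. By Lemma~\ref{lem:av}, such points form a fraction at most
$2\rho/\delta\le1/K$.

(c) Substitute $2\rho\le\delta/K$ in (ii). The last assertion is \eqref{eq:absorb}
with $g=F(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Take $t=\frac1{20}$ and $\Delta=\Delta_1=n/(100\cdot2^h)$, so that $\rho=\frac1{100}$.
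With the stated probability, Step~2, \eqref{eq:markov} and \eqref{eq:soft} give
$\err\le5\av{(\frac34-w)_+}+\frac1{20}$. Within a leaf, the mean of $(\frac34-w)_+$ is
$\frac34q-q^2$ if $q\le\frac14$, and $2q-2q^2-\frac14$ otherwise. After subtracting
$\frac35q$, these quadratics have maxima $\frac9{1600}$ and $-\frac1{200}$. So both are
at most $\frac35q+\frac1{100}$, and $\err\le3\epsilon+\frac1{10}$.

Finally, $\frac18+\frac92\epsilon-5\epsilon^2\ge\frac18+3\epsilon$ for
$\epsilon\le\frac3{10}$. On $[\frac3{10},\frac12]$ this concave function exceeds $1$,
because it does so at both endpoints.
\end{proof}

\end{document}
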